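# A $(5+\varepsilon)$-Approximation for $k$-Median in Two Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In aggregate $k$-median, one set of $k$ centers is evaluated under $T$ unrelated metrics. Chakrabarty, Conroy, and Sarkar showed that no finite approximation factor is possible for $T\ge3$ unless P = NP, and gave a $28$-approximation for $T=2$.

For $T=2$, we give a deterministic $(5+\varepsilon)$-approximation for the sum of the two costs, and show that the natural LP has integrality gap at most $5$. For any monotone homogeneous aggregator, such as the maximum, we obtain $10+\varepsilon$. The algorithm replaces one metric by a penalty function on a fixed laminar family, losing a factor $7$ on that metric. It then optimizes the other metric against this penalty, losing a factor $3$ on that metric and nothing on the penalty.

## 1 Introduction

The $k$-median problem asks for $k$ facilities minimizing the total distance from each client to its nearest facility. Often the same facilities are reached in more than one way. A town placing clinics must serve residents who drive and residents who take the bus, and the two sets of travel times may have little in common. Chakrabarty, Conroy, and Sarkar [CCS25] model this as *aggregate clustering*. Three metrics already make their problem inapproximable, so we study two.

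**Definition 1 (Aggregate $k$-median with two scenarios).** The input consists of facilities $F$, clients $C$, an integer $1\le k\le|F|$, and, for $t\in\{1,2\}$, a metric $d_t$ on $F\cup C$ and client weights $w_t$. Distances and weights are nonnegative integers, and distinct points may be at distance $0$. A solution is a nonempty set $S\subseteq F$ with $|S|\le k$. Its cost in scenario $t$ is
$$\mathrm{cost}_t(S):=\sum_{j\in C}w_t(j)\,d_t(j,S).$$
The $\Psi$-aggregate problem is to minimize $\Psi(\mathrm{cost}_1(S),\mathrm{cost}_2(S))$.

Because it allows weights, this is the *generalized* version of the problem in [CCS25].

### 1.1 Our Findings

**The sum aggregator.** The best previous ratio we know of is $28$ [CCS25, Theorem 21]. Its authors suggest that their method may not go below $8$, and point to iterative rounding as an alternative; that framework gives $7.081$ for matroid median [KLS18]. In Theorem 6 we obtain $5+\varepsilon$, deterministically and in time polynomial in the input size and $1/\varepsilon$. The guarantee is relative to the same LP as in [CCS25].

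**Other aggregators.** The factor $28$ extends to monotone norms [CCS25, Remark 22]. In Corollary 7 we obtain $10+\varepsilon$ for every monotone homogeneous $\Psi$, and $5\cdot2^{1-1/p}+\varepsilon$ for the $\ell_p$ norm.

**Treating the metrics differently.** Our main technical result is Lemma 2. From a fractional solution, it builds one laminar family whose hitting probabilities bound every client's expected distance by $7$ times its fractional cost. The family is fixed before any rounding takes place, and the bound needs no independence.

This lets us replace the second metric by a function with the gross substitutes property. The first metric can then be handled by an ascending auction, which loses only a factor $3$ on it (Lemma 3). Trying both orders of the metrics gives $(3+7)/2=5$.

**Open Directions.** We do not know whether $5$ is tight. The lower bounds we know come from a single metric: hardness $1+2/e$ [JMS02] and integrality gap $2$ [LS16]. Can both metrics be given the factor $3$ at once? Can the extra factor $2$ for the maximum be avoided? Our proofs also do not address $k$-means.

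### 1.2 Related Works

For one metric, ratios below $2$ are now known [BCF+26, BGH+26], and a recent preprint claims $1+2/e+\varepsilon$ [Ope26]. A second metric can encode a partition constraint on the facilities, so our problem is closer to matroid median [CL12, Swa16, KLS18]. The algorithm of [CCS25] adapts Swamy's rounding [Swa16]. Both [Swa16] and [KLS18] change their set systems as the fractional solution changes, whereas our auction needs a fixed one.

Forming bundles of mass at least $1/2$ and pairing them greedily is due to Charikar and Li [CL12]. Byrka et al. [BGH+26, Section 7] combine this with client-dependent radii that trade the size of a ball against the cost outside it. Their construction is the closest to our Section 3, but its analysis uses negative correlation, which we do not have.

Section 4 builds on established ideas. Its levels are a variant of the radii of Mettu and Plaxton [MP03], whose algorithm was made Lagrangian-multiplier preserving by Archer, Rajagopalan, and Shmoys [ARS03]. Raising facility prices one at a time appears in Ahmadian et al. [ANSW20]. The auction follows Kelso and Crawford [KC82]. The substitutes property of laminar convex functions is standard [Mur03, FY03], and we include a proof for completeness.

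## 2 $(5+\varepsilon)$-approximation for $T=2$ scenarios

In this section we derive our results from two lemmas, which are proved in Sections 3 and 4. We write $a^+:=\max\{a,0\}$ and $y(A):=\sum_{i\in A}y_i$.

**Linear Programming Relaxation.** Let $\mathcal P:=\{y\in[0,1]^F:y(F)=k\}$. Fix a rational $y\in\mathcal P$ and a metric $d$. The fractional cost of client $j$ is
$$\rho_j:=\min\Big\{\sum_{i\in F} d(i,j)x_{ij}\;:\;\sum_{i\in F} x_{ij}=1,\ 0\le x_{ij}\le y_i\Big\}.$$
Let $B(j,s):=\{i\in F:d(i,j)\le s\}$. The *deficiency* of $A\subseteq F$ is $\mathrm{def}(A):=(1-y(A))^+$, and we put $\delta_j(s):=\mathrm{def}(B(j,s))$. An optimal assignment sends $j$ to its nearest unit of mass, of which exactly $\delta_j(s)$ lies beyond distance $s$. Hence
$$\rho_j=\int_0^\infty\delta_j(s)\,ds.$$

Let $\mathsf{lp}_t(y):=\sum_jw_t(j)\rho_j$, with $\rho_j$ computed under $d_t$. The relaxation is
$$\mathsf{lp}:=\min_{y\in\mathcal P}\ \mathsf{lp}_1(y)+\mathsf{lp}_2(y).$$
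This is a linear program. Its value is at most the sum-aggregate optimum, since any solution can be padded to exactly $k$ facilities.

**The two lemmas.** The first concerns a single metric and does not depend on the weights.

**Lemma 2.** *Given a metric $d$ and $y\in\mathcal P$, we can find in polynomial time a laminar family $\mathcal L$ on $F$, containing $\emptyset$, such that every client $j$ satisfies*
$$\Phi(j):=\int_0^\infty\varphi_j(s)\,ds\le7\rho_j,\qquad\text{where }\ \varphi_j(s):=\min\{\mathrm{def}(A):A\in\mathcal L,\ A\subseteq B(j,s)\}.$$

A *laminar penalty* is a function $\mathrm{pen}(z):=\sum_{A\in\mathcal L}a_A(1-z(A))^+$ on $[0,1]^F$, where $\mathcal L$ is laminar and all $a_A\ge0$. We identify sets with their indicator vectors.

**Lemma 3.** *Suppose we are given a laminar penalty, $y\in\mathcal P$, $\varepsilon\in(0,1)$, and a number $U>0$ with $U\ge3\,\mathsf{lp}_1(y)+\mathrm{pen}(y)$. In time polynomial in the input size and $1/\varepsilon$, we can find a solution $Z$ with*
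$$\mathrm{cost}_1(Z)+\mathrm{pen}(Z)\le3\,\mathsf{lp}_1(y)+\mathrm{pen}(y)+\varepsilon U.$$

**Rounding.** Together, the lemmas give an asymmetric guarantee.

**Theorem 4.** *Given $y\in\mathcal P$ and $\varepsilon\in(0,1)$, we can find, in time polynomial in the input size and $1/\varepsilon$, a solution $Z$ with*
$$\mathrm{cost}_1(Z)+\mathrm{cost}_2(Z)\le(1+\varepsilon)\big(3\,\mathsf{lp}_1(y)+7\,\mathsf{lp}_2(y)\big).$$

*Proof.* Apply Lemma 2 to $d_2$, and let $\Delta$ be the largest distance under $d_2$. Let $A(j,s)\in\mathcal L$ attain $\varphi_j(s)$, with ties broken in a fixed order. This set can change only when $s$ is the distance from $j$ to a facility, so we can compute
$$a_A:=\sum_{j\in C}w_2(j)\cdot\mathrm{length}\{s\in[0,\Delta):A(j,s)=A\}.$$
These coefficients give $\mathrm{pen}(y)\le\sum_jw_2(j)\Phi(j)\le7\,\mathsf{lp}_2(y)$. A nonempty set $Z$ misses $A(j,s)$ whenever $s<d_2(j,Z)$, and therefore $\mathrm{cost}_2(Z)\le\mathrm{pen}(Z)$.

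If $3\,\mathsf{lp}_1(y)+7\,\mathsf{lp}_2(y)$ is positive, apply Lemma 3 with this value as $U$. Otherwise take $U=1$. The total cost is then an integer that is at most $\varepsilon<1$, so it is zero. ∎

We also record a standard fact for later use.

**Fact 5.** *For $y\in\mathcal P$ and any two laminar families on $F$, there is a random set $Y$ of $k$ facilities such that $\Pr[i\in Y]=y_i$ for all $i$, and $\Pr[Y\cap A=\emptyset]=\mathrm{def}(A)$ for every $A$ in either family.*

*Proof.* Add $F$ to one family. The incidence matrix of a union of two laminar families is totally unimodular [Sch03, Theorem 41.11]. So $y$ is a convex combination of $0/1$ vectors $z$ with $\lfloor y(A)\rfloor\le z(A)\le\lceil y(A)\rceil$ for every $A$ in either family. Sample $Y$ from this combination. If $y(A)\ge1$, then $Y$ always meets $A$. Otherwise $|Y\cap A|\in\{0,1\}$ has mean $y(A)$. ∎

Symmetrizing Theorem 4 gives our main result.

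**Theorem 6.** *When $T=2$, sum-aggregate $k$-median has a deterministic $(5+\varepsilon)$-approximation that runs in time polynomial in the input size and $1/\varepsilon$. The integrality gap of the relaxation is at most $5$.*

*Proof.* Let $y$ be optimal for the relaxation. Run Theorem 4 with error $\varepsilon/5$, then run it again with the scenarios exchanged. The two bounds average to $(5+\varepsilon)\,\mathsf{lp}$, so the cheaper output costs at most this much. Letting $\varepsilon\to0$ bounds the gap. ∎

**Corollary 7 (Other aggregators).** *When $T=2$, there is a deterministic polynomial-time $(10+\varepsilon)$-approximation for any efficiently computable $\Psi$ that is coordinatewise nondecreasing and satisfies $\Psi(cv)=c\Psi(v)$ for $c\ge0$. For the $\ell_p$ norm, the ratio is $5\cdot2^{1-1/p}+\varepsilon$.*

*Proof.* Assume $\varepsilon<1$, and let $\mathsf{opt}_1,\mathsf{opt}_2$ be the costs of an optimal solution. If $\mathsf{opt}_t>0$, guess a power $g_t$ of $1+\varepsilon$ in $[\mathsf{opt}_t,(1+\varepsilon)\mathsf{opt}_t]$. If $\mathsf{opt}_t=0$, guess $g_t=1/20$. There are polynomially many guesses, and we keep the best output.

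Apply Theorem 6 to the weights $w_t/g_t$, after clearing denominators. For the correct guess,
$$\mathrm{cost}_1(Z)/g_1+\mathrm{cost}_2(Z)/g_2\le10+2\varepsilon.$$
Thus $\mathrm{cost}_t(Z)\le(10+2\varepsilon)(1+\varepsilon)\,\mathsf{opt}_t$ for both $t$; when $\mathsf{opt}_t=0$, this holds because $\mathrm{cost}_t(Z)$ is an integer below $1$. Monotonicity and homogeneity give the first claim.

For the second, use Theorem 6 directly, together with $\|v\|_p\le\|v\|_1\le2^{1-1/p}\|v\|_p$. In both cases, rescale $\varepsilon$. ∎

**Remark 8 (A guarantee for every client).** Apply Lemma 2 to both metrics, and then Fact 5. This gives a random set $Y$ of $k$ facilities such that, for every client $j$ and both $t$, $\mathbb E[d_t(j,Y)]$ is at most $7$ times the fractional cost of $j$ under $d_t$.

## 3 Replacing a metric by a laminar family

We now prove Lemma 2. Each client chooses a radius and announces a bound on its own value of $\Phi$. We keep a well-separated set of representatives, and show that each of them meets its announced bound.

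**Choosing radii.** Call $r$ *admissible* for client $j$ if
$$0\le r\le\tfrac{12}5\rho_j,\qquad\delta_j(r)\le\tfrac12,\qquad 4s\,\delta_j(s)\le6\rho_j-2r\ \text{ for all }s\ge r.\tag{1}$$

**Claim 9.** *Every client has an admissible radius.*

The proof is in Section 3.1. Set $r_j:=\frac{12}5\rho_j$ if this value is admissible, and otherwise let $r_j$ be any admissible radius. To find one, it suffices to test the values in $\{0\}\cup\{d(i,j):i\in F\}$, because rounding $r$ down to this set preserves (1). Define
$$N_j:=6\rho_j-2r_j,\qquad f_j:=\rho_j+N_j=7\rho_j-2r_j,\qquad\kappa_j:=r_j+f_j.$$
Here $f_j$ is the announced bound. The first condition in (1) gives $N_j\ge r_j/2$.

**Filtering.** Scan the clients in nondecreasing order of $\kappa$. Add the current client $v$ to the set $\mathsf{Reps}$, unless some $j$ already in $\mathsf{Reps}$ satisfies
$$d(v,j)+f_j\le7\rho_v.\tag{2}$$
If $\ell$ is added after $j$, then $d(j,\ell)>7\rho_\ell-f_j=r_j+r_\ell+\kappa_\ell-\kappa_j$. So any two distinct representatives satisfy
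$$d(j,\ell)>r_j+r_\ell+|\kappa_j-\kappa_\ell|.\tag{3}$$

**Bundles.** For distinct $j,\ell\in\mathsf{Reps}$, let $\tau(j,\ell)$ be the point of the interval $[r_j,\ d(j,\ell)-r_\ell]$ closest to $d(j,\ell)/2$. Then $\tau(j,\ell)+\tau(\ell,j)=d(j,\ell)$. Define
$$\gamma_j:=\min_{\ell\in\mathsf{Reps}\setminus\{j\}}\tau(j,\ell)\ \ge r_j,\qquad G_j:=B(j,r_j)\cup\{i\in F:d(i,j)<\gamma_j\},$$
with $\gamma_j=\infty$ if $j$ is the only representative.

The bundles $G_j$ are disjoint. Indeed, $\gamma_j+\gamma_\ell\le d(j,\ell)$, so any $i\in G_j\cap G_\ell$ would have $d(i,j)=\gamma_j$ and $d(i,\ell)=\gamma_\ell$. It would then lie in $B(j,r_j)\cap B(\ell,r_\ell)$, which is empty by (3).

For finite $\gamma_j$, condition (1) gives
$$\mathrm{def}(G_j)\le\tfrac12,\qquad4\gamma_j\,\mathrm{def}(G_j)\le N_j.\tag{4}$$
For the second inequality, take $s=r_j$ if $\gamma_j=r_j$, and let $s\uparrow\gamma_j$ otherwise.

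**Pairing.** Give each pair $\{j,\ell\}$ of representatives the length $d(j,\ell)+\gamma_j+\gamma_\ell$. Scan the pairs in nondecreasing order of length, and match a pair if both its members are still unmatched. The family $\mathcal L$ consists of:

- the empty set;
- the sets $B(j,s)\cap G_j$, for $j\in\mathsf{Reps}$ and $s\ge0$;
- the sets $G_j\cup G_\ell$, for matched pairs $\{j,\ell\}$.

This family is laminar. By (4) and disjointness, every set of the last kind has deficiency zero.

**Claim 10.** *Every $j\in\mathsf{Reps}$ satisfies $\Phi(j)\le f_j$.*

This is also proved in Section 3.1.

*Proof of Lemma 2.* For a representative $j$, Claim 10 gives $\Phi(j)\le f_j\le7\rho_j$. Any other client $v$ has a representative $j$ satisfying (2). Since $B(j,s)\subseteq B(v,s+d(v,j))$, we have $\varphi_v(s+d(v,j))\le\varphi_j(s)$. Also $\varphi_v\le1$. Hence $\Phi(v)\le d(v,j)+\Phi(j)\le7\rho_v$. ∎

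### 3.1 Deferred proofs towards the laminar family

*Proof of Claim 9.* If $\rho_j=0$, then $r=0$ is admissible. Otherwise scale so that $\rho_j=1$, and write $\delta=\delta_j$. This is a nonincreasing, right-continuous step function with integral $1$. So $R:=\min\{s\ge0:\delta(s)\le1/2\}$ is at most $2$.

Suppose no radius is admissible. Then every $r\in[R,12/5]$ has a *witness* $s\ge r$ with $s\,\delta(s)>(3-r)/2$. By right-continuity we may take $s>r$. Since $\delta(s)\le1/2$, we also have $s>3-r$. We compare $\delta$ with
$$\delta^*(v):=\begin{cases}1/2&\text{if }v\le3/2,\\ (3-v)^+/(2v)&\text{if }v\ge3/2.\end{cases}$$

We first show that each such $r$ and its witness $s$ satisfy
$$\int_r^s\delta\ \ge\ \int_r^s\delta^*.\tag{5}$$
Let $s_0:=\max\{r,3-r\}\in[3/2,3]$, so that $s\ge s_0$, and let $h(v):=(3-r)(v-r)/(2v)$. For either value of $s_0$,
$$h(s_0)=\frac{s_0-r}2\ge\int_r^{s_0}\delta^*.$$
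For $v\ge s_0$,
$$h'(v)=\frac{r(3-r)}{2v^2}=\frac{s_0(3-s_0)}{2v^2}\ge\frac{v(3-v)^+}{2v^2}=\delta^*(v).$$
Therefore $\int_r^s\delta\ge(s-r)\delta(s)\ge h(s)\ge\int_r^s\delta^*$, which is (5).

Now let $r$ be the largest point of $[R,12/5]$ with $\int_0^r\delta\ge\int_0^r\delta^*$. It exists because $R$ qualifies and both sides are continuous. By (5), the same inequality holds at its witness $s>r$, so $s>12/5$. Using $\ln(8/5)>0.47$, we reach the contradiction
$$1\ge\int_0^s\delta\ge\int_0^{12/5}\delta^*=\frac3{10}+\frac32\ln\frac85>1.\qquad∎$$

*Proof of Claim 10.* If $j$ is the only representative, then every ball around $j$ is in $\mathcal L$, so $\Phi(j)\le\rho_j\le f_j$.

Otherwise let $\ell$ attain the minimum defining $\gamma_j$. Drop the subscript from $\rho_j,r_j,N_j,f_j,\gamma_j$, and set
$$D:=d(j,\ell),\qquad\theta:=\mathrm{def}(G_j),\qquad L:=\int_0^\gamma\delta_j\le\rho.$$

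One of $j,\ell$ belongs to a matched pair of length at most $D+\gamma+\gamma_\ell$. Note that $\gamma_\ell\le D$.

- If that pair is $\{j,m\}$, then $d(j,m)+\gamma_m\le D+\gamma_\ell\le2D$.
- If it is $\{\ell,m\}$, then $d(\ell,m)+\gamma_m\le D+\gamma$.

In both cases the two bundles of the pair lie in $B(j,2D+\gamma)$, so $\varphi_j(s)=0$ for $s\ge2D+\gamma$. Moreover, $\varphi_j(s)\le\delta_j(s)$ for $s<\gamma$, and $\varphi_j(s)\le\theta$ for $s\ge\gamma$. Thus $\Phi(j)\le L+2D\theta$. If $D\le2\gamma$, then (4) gives $\Phi(j)\le\rho+N=f$, as required.

For the rest of the proof, suppose $D>2\gamma$. By the definition of $\tau$, this forces $\gamma=D-r_\ell$, and so $r_\ell>\gamma>r\ge0$. Scale so that $\gamma=1$, and write
$$r_\ell=b=1+u,\qquad r=1-\eta,\qquad N'=N_\ell,$$
where $u,\eta>0$. Then $D=1+b$, and (4) reads $\theta\le\min\{1/2,\ N/4\}$.

**Using the balls around $\ell$.** We bound $\varphi_j$ on three consecutive intervals.

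- On $[1,D)$, which has length $b$, it is at most $\theta$.
- On $[D,D+b)$, it is at most $\min\{\theta,\delta_\ell(s-D)\}$, because $B(\ell,s-D)\in\mathcal L$ lies in $B(j,s)$.
- On $[D+b,2D+1)$, which has length $2$, it is at most $\delta_\ell(b)\le N'/(4b)$, by (1).

Hence $\Phi(j)\le L+E$, where
$$E:=\theta b+\min\{\theta b,\rho_\ell\}+\frac{N'}{2b}.$$
It remains to prove $E\le N+(\rho-L)$.

Inequality (3) gives $\kappa_\ell<1+f$. Substituting $\kappa_\ell=(7N'+8b)/6$ and $f=(7N+2r)/6$, and recalling that $N_\ell\ge r_\ell/2$, we obtain
$$N>N'+\frac{8u+2\eta}7,\qquad N'\ge\frac b2.\tag{6}$$

**Case $u\le4/7$.** By (6), $E\le2\theta b+(N-8u/7)/(2b)$. Using $N\ge4\theta$ and then $\theta\le1/2$,
$$N-E\ \ge\ 4\theta\Big(1-\frac1{2b}\Big)-2\theta b+\frac{4u}{7b}\ =\ \frac ub\Big(\frac47-2\theta u\Big)\ \ge\ 0.$$

**Case $u>4/7$.** We first bound $\rho-L$ from below. If $r=\frac{12}5\rho$, then $N=r/2<1/2$, contradicting (6). By our choice of $r$, the radius $\frac{12}5\rho$ is therefore not admissible, and in particular $\rho>0$. Since $\delta_j(\frac{12}5\rho)\le\frac5{12}$, it is the last condition of (1) that fails. So some $s\ge\frac{12}5\rho$ has $s\,\delta_j(s)>\frac3{10}\rho$. If $\frac{12}5\rho\ge1$, then
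$$\rho-L\ge(s-1)\,\delta_j(s)\ge\frac{3\rho}{10}\Big(1-\frac5{12\rho}\Big)=\frac{3\rho}{10}-\frac18.$$
If $\frac{12}5\rho<1$, the final expression is negative, so it is again a lower bound on $\rho-L$. Substituting $\rho=(N+2-2\eta)/6$ gives
$$N+(\rho-L)\ge\frac{21}{20}N-\frac\eta{10}-\frac1{40}.\tag{7}$$

Next we bound $E$. Since $b>\frac{11}7>\frac{23}{15}$,
$$\theta b=\frac{23}{15}\theta+\Big(b-\frac{23}{15}\Big)\theta\le\frac{23}{60}N+\frac b2-\frac{23}{30}.$$
Together with $\rho_\ell=(N'+2b)/6$, this yields
$$E\le\frac{23}{60}N+\frac{5u}6+\frac1{15}+\frac{N'}6+\frac{N'}{2b}.\tag{8}$$
Subtract (8) from (7), and apply the two parts of (6) in turn:
$$\begin{aligned}
N+(\rho-L)-E&\ge\frac23N-\frac{N'}6-\frac{N'}{2b}-\frac{5u}6-\frac\eta{10}-\frac{11}{120}\\
&\ge\frac{N'u}{2b}+\Big(\frac{16}{21}-\frac56\Big)u+\Big(\frac4{21}-\frac1{10}\Big)\eta-\frac{11}{120}\\
&\ge\frac{5u}{28}-\frac{11}{120}\ >\ \frac5{49}-\frac{11}{120}\ >\ 0.\qquad∎
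\end{aligned}$$

## 4 Rounding against a laminar penalty

We now prove Lemma 3, writing $d=d_1$ and $w=w_1$. We maintain prices on the facilities, a set $S$ that is good for the metric, and a set $Z$ that is optimal for the penalty. Prices rise on $S\setminus Z$ until $S\subseteq Z$.

**The penalty side.** For $q\in\mathbb R_{\ge0}^F$, call $Z$ *$q$-optimal* if it minimizes $\mathrm{pen}(Z)-q(Z)$ over all $Z\subseteq F$ with $|Z|\le k$. The random set $Y$ of Fact 5 has $\mathbb E[\mathrm{pen}(Y)-q(Y)]=\mathrm{pen}(y)-q\cdot y$. So every $q$-optimal $Z$ satisfies
$$\mathrm{pen}(Z)-q(Z)\le\mathrm{pen}(y)-q\cdot y.\tag{9}$$

Add $F$ and all singletons to $\mathcal L$, giving any new set coefficient zero. The nonempty members now form a tree, in which the children of each internal node partition it. We can find a $q$-optimal set by dynamic programming on this tree, recording the best value for each node $A$ and each count $|Z\cap A|$. The same method optimizes over the subsets of any given set.

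If $w\equiv0$, take a $0$-optimal set and pad it to size $k$. By (9), this proves Lemma 3. We therefore assume $w\not\equiv0$.

**Claim 11.** *Let $Z$ be $q$-optimal, and obtain $q'$ from $q$ by increasing coordinate $i$. Then some subset of $Z\cup\{i\}$ is $q'$-optimal.*

*Proof.* Choose a $q'$-optimal $Z'$ minimizing $|Z'\setminus Z|$, and suppose that $e\in Z'\setminus Z$ with $e\ne i$. Call a node $A$ *heavy* if $|Z'\cap A|>|Z\cap A|$, and *light* if $|Z'\cap A|<|Z\cap A|$. The node $\{e\}$ is heavy.

If every node containing $e$ is heavy, put $X:=\emptyset$. In this case $F$ is heavy, so $|Z|<k$.

Otherwise, consider the smallest node containing $e$ that is not heavy. Its child containing $e$ is heavy, so another child is light. Descend from that child through light nodes to a light singleton $X\subseteq Z\setminus Z'$.

In both cases, $W:=(Z\setminus X)\cup\{e\}$ and $W':=(Z'\setminus\{e\})\cup X$ have size at most $k$. Passing from $(Z,Z')$ to $(W,W')$ either leaves a node's two counts unchanged, or moves one unit from the strictly larger count to the smaller. Since $m\mapsto(1-m)^+$ is convex,
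$$\mathrm{pen}(W)+\mathrm{pen}(W')\le\mathrm{pen}(Z)+\mathrm{pen}(Z').$$
Also $q(W)+q'(W')\ge q(Z)+q'(Z')$, because $q'_e=q_e$ and $q'(X)\ge q(X)$. As $Z$ is $q$-optimal, it follows that $W'$ is $q'$-optimal. But $|W'\setminus Z|<|Z'\setminus Z|$, a contradiction. ∎

**The metric side.** For $p\in\mathbb R_{\ge0}^F$, define the *level* $\lambda_i$ as the smallest nonnegative solution of
$$\sum_{j\in C}w(j)\big(\lambda_i-2d(i,j)\big)^+=p_i.$$
The left side is piecewise linear, so $\lambda_i$ can be computed exactly. It is nondecreasing in $p_i$ and does not depend on the other prices. Call $S\subseteq F$ *$p$-stable* if:

- **(S1)** $d(s,s')\ge\min\{\lambda_s,\lambda_{s'}\}$ for all distinct $s,s'\in S$;
- **(S2)** $\lambda_s\le\lambda_i+d(i,s)$ for all $s\in S$ and $i\in F$;
- **(S3)** $d(i,S)\le\lambda_i$ for all $i\in F$.

We take $d(i,\emptyset)=\infty$, so stable sets are nonempty.

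**Claim 12.** *Every $p$-stable set $S$ satisfies $\mathrm{cost}_1(S)+p(S)\le3\,\mathsf{lp}_1(y)+p\cdot y$.*

*Proof.* Fix a client $j$, and let $\alpha:=\min_{i\in F}(\lambda_i+d(i,j))$. List $S$ as $s_1,\dots,s_m$ in nonincreasing order of level. Put $c_l:=d(j,s_l)$, $\mu_0:=\alpha$, and $\mu_l:=\min\{\mu_{l-1},c_l\}$. By (S3), $d(j,S)\le\alpha$, so $\mu_m=d(j,S)$.

By (S2) and the triangle inequality, $\lambda_{s_l}-c_l\le\alpha$. By (S1) and the triangle inequality, $\lambda_{s_l}-c_l\le c_h$ for every $h<l$. Thus $\lambda_{s_l}-c_l\le\mu_{l-1}$, and
$$(\lambda_{s_l}-2c_l)^+\le(\mu_{l-1}-c_l)^+=\mu_{l-1}-\mu_l.$$
Sum over $l$, and let $(x_{ij})_i$ be an assignment attaining $\rho_j$. We get
$$d(j,S)+\sum_{s\in S}\big(\lambda_s-2d(s,j)\big)^+\ \le\ \alpha\ \le\ \sum_ix_{ij}\big(\lambda_i+d(i,j)\big)\ \le\ 3\rho_j+\sum_iy_i\big(\lambda_i-2d(i,j)\big)^+.$$
Multiplying by $w(j)$ and summing over $j$ proves the claim. ∎

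**Claim 13.** *A $p$-stable set can be found in polynomial time. Moreover, if $S$ is $p$-stable and $p'$ is obtained by increasing coordinate $i$, then a $p'$-stable superset of $S\setminus\{i\}$ can be found in polynomial time.*

*Proof.* The empty set satisfies (S1) and (S2). So does $S\setminus\{i\}$ under $p'$, since only $\lambda_i$ has risen. It therefore suffices to extend any set $S'$ satisfying (S1) and (S2) to a stable set.

While some facility $e$ has $d(e,S')>\lambda_e$, add such an $e$ of smallest level. This preserves (S1). Suppose it violated (S2), so that $\lambda_e>\lambda_{e'}+d(e,e')$ for some $e'$. Then $\lambda_{e'}<\lambda_e$, so before the addition we had $d(e',S')\le\lambda_{e'}$. This gives $d(e,S')\le d(e,e')+\lambda_{e'}<\lambda_e$, a contradiction.

After at most $|F|$ additions, (S3) holds. ∎

**The auction.** Let $\xi:=\varepsilon U/k$. Start with $p=q=0$, a $p$-stable set $S$, and a $q$-optimal set $Z$. While $S\not\subseteq Z$, choose $i\in S\setminus Z$ and take one of the following steps.

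1. If $q_i<p_i$, set $q_i:=p_i$. Use Claim 11 to replace $Z$ by a $q$-optimal subset of $Z\cup\{i\}$.
2. Otherwise, increase $p_i$ by $\xi$. Use Claim 13 to replace $S$ by a $p$-stable superset of $S\setminus\{i\}$.

When $S\subseteq Z$, return $Z$.

*Proof of Lemma 3.* At all times, $S$ is $p$-stable, $Z$ is $q$-optimal, and $p_i-q_i\in\{0,\xi\}$ for every $i$.

In addition, $q$ vanishes on $Z\setminus S$. Step 1 changes $q$ only at a member of $S$, and can add only that member to $Z$. Step 2 can remove from $S$ only a facility outside $Z$. So neither step enlarges $Z\setminus S$ or changes $q$ on it.

It follows that $q(Z)\le p(Z\cap S)$ and $(p-q)\cdot y\le\xi k=\varepsilon U$. Adding (9) to Claim 12 now shows that, throughout the auction,
$$\mathrm{cost}_1(S)+\mathrm{pen}(Z)+p(S\setminus Z)\ \le\ 3\,\mathsf{lp}_1(y)+\mathrm{pen}(y)+\varepsilon U\ \le\ 2U.\tag{10}$$

A price $p_i$ is raised only when $i\in S\setminus Z$, and then $p_i\le2U$ by (10). So Step 2 is applied to each facility at most $2k/\varepsilon+1$ times, and Step 1 is applied to it no more often. The auction therefore stops after $O(|F|k/\varepsilon)$ steps, each of which takes polynomial time.

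At the end, $\emptyset\ne S\subseteq Z$ and $|Z|\le k$. Hence $Z$ is a solution with $\mathrm{cost}_1(Z)\le\mathrm{cost}_1(S)$, and (10) gives the lemma. ∎

## References

[ANSW20] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. *SIAM Journal on Computing*, 2020.

[ARS03] A. Archer, R. Rajagopalan, and D. B. Shmoys. Lagrangian relaxation for the $k$-median problem: new insights and continuity properties. *ESA*, 2003.

[BCF+26] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, and L. Vogl. A better-than-2 approximation for $k$-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.

[BGH+26] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

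[CCS25] D. Chakrabarty, J. Conroy, and A. Sarkar. Clustering in varying metrics. *FSTTCS*, 2025. Statement numbers refer to arXiv:2510.07860.

[CL12] M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. *ICALP*, 2012.

[FY03] S. Fujishige and Z. Yang. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, 2003.

[JMS02] K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.

[KC82] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.

[KLS18] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.

[LS16] S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM Journal on Computing*, 2016.

[MP03] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

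[Mur03] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[Ope26] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[Swa16] C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Transactions on Algorithms*, 2016.
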